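# The Degree of Unavoidable Envy in House Allocation: Identical versus Arbitrary Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ agents are each given one of $m\ge n\ge 2$ houses, spare houses can be left empty to reduce envy. We ask how much envy remains unavoidable when values lie in $[0,1]$, and whether agents who disagree can force more of it than agents with identical valuations. For total envy we show that, for all $n$ and $m$, the worst instance exceeds the worst identical instance by a factor of at most $(n+1)/(n-1)$. For the total envy of the most envious agent, we show that identical valuations are asymptotically worst as $n$ and $m/n$ tend to infinity. In that limit the two worst cases are $(1+o(1))\,n^3/(6m)$ and $(1+o(1))\,n^2/(2m)$, and both upper bounds come from polynomial-time algorithms. If welfare must be maximized, spare houses do not improve the worst case. The worst-case total envy is then $\lfloor n^2/4\rfloor$ for utilitarian welfare, attained by identical valuations. For egalitarian welfare it is $\binom n2$, asymptotically twice what identical valuations can force.

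**Keywords:** Fairness, House Allocation, Total Envy, Worst-Case Guarantees, Welfare

## 1 Introduction

In the house allocation problem, a set of houses is distributed among agents so that nobody receives more than one. Envy-free allocations need not exist, so recent work measures the *degree* of envy. Hosseini, Kumar and Roy [7] consider three measures: the number of envious agents, the total envy, and the total envy of the most envious agent. They study the complexity of minimizing each measure among allocations that are complete or that maximize welfare.

Such results do not say how small the minimum is, but experiments suggest two patterns. Envy falls as houses become abundant [7, 14], and identical valuations seem to produce more envy than diverse ones [14]. We ask whether these patterns hold in the worst case.

**Example 1 (Spare Houses).** Three agents agree that five houses are worth $1,\ 0.9,\ 0.2,\ 0.1,\ 0$. Allocating the first three houses maximizes welfare and creates total envy $1.6$. Allocating the last three creates total envy $0.4$. If the common values are $1,\frac34,\frac12,\frac14,0$ instead, then every complete allocation has total envy at least $1$.

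With identical valuations, one slides a window of $n$ houses down the common ranking until it reaches a flat stretch. With arbitrary valuations there is no common ranking, and the flat stretch of one agent may be the steepest stretch of another. Disagreement could therefore make matters worse. We show that for complete allocations it has almost no such power.

| | max USW | max ESW | complete |
|---|---|---|---|
| min #envy | $n-1$ (Prop. 2) | $n-1$ (Prop. 3) | $n-1$ (Prop. 1) |
| min total envy | $\lfloor n^2/4\rfloor$ (Prop. 2) | $\binom n2^{\dagger}$ (Prop. 3) | $\sim n^3/(6m)$ (Thm. 1) |
| minimax total envy | $n-1$ (Prop. 2) | $n-1$ (Prop. 3) | $\sim n^2/(2m)$ (Thm. 2) |

**Table 1:** The supremum of the optimal envy over instances with $m\ge n\ge2$ and values in $[0,1]$. USW and ESW denote utilitarian and egalitarian welfare. Entries with $\sim$ are asymptotic as $n\to\infty$ and $m/n\to\infty$, and the others are exact. Identical valuations supply every lower bound except $\dagger$.

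### 1.1 Our Contributions

Table 1 summarizes the results. Theorems 1 and 2 are the main ones.

**Total envy.** For all $m\ge n\ge 2$, the worst-case total envy of a best complete allocation is at most $\frac{n+1}{n-1}$ times its worst case under identical valuations (Theorem 1). The proof replaces the sliding window of houses by a sliding window of time in an eating process. It then rounds the result with an almost negligible loss. The same construction gives a lottery that uses only rankings and bounds each agent's expected envy (Corollary 1).

**Minimax total envy.** For values in $[0,1]$, some complete allocation gives every agent total envy at most $(1+n^{-1/2})^2\binom n2/(m-n+1)$ (Theorem 2). Identical valuations can force $\binom n2/(m-1)$. The algorithm deletes one house at a time from a Hall violator, and its analysis uses a potential that combines the heterogeneous agents into one ranking.

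Both algorithms accept a parameter $r$ and give every agent one of its $r$ best houses. This yields a trade-off between efficiency and envy whose constants are optimal when $n$ and $r/n$ are large.

**Welfare maximization.** If utilitarian or egalitarian welfare must be maximized, none of the worst cases depends on $m$. For total envy, identical valuations are exactly the worst case under utilitarian welfare (Proposition 2). Under egalitarian welfare they are not, once $n\geq3$ (Proposition 3).

### 1.2 Related Work

Gan et al. [5] decide whether an envy-free complete allocation exists by deleting Hall violators. Our deletion arguments build on theirs. Minimizing the number of envious agents is NP-hard [11], and further algorithms and hardness results appear in [7, 9, 14]. Madathil et al. [14] reduce binary instances to at most $2(n-1)$ houses, which is closely related to the binary case of Proposition 1. Other work minimizes envy along a social graph [8, 10] or removes it with subsidies [4, 17]. For independent random rankings, spare houses eliminate envy with high probability [5], and the threshold is $m/n=e$ [15]. We know of no earlier sharp worst-case bounds, in terms of $m$, for total or minimax total envy under general cardinal valuations.

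The eating process is due to Bogomolnaia and Moulin [3]. Aziz [2] cuts it into unit intervals to allocate bundles. Our rounding step is pipage rounding [1] in the randomized form of Gandhi et al. [6], which Kavitha et al. [12] also combine with eating. What we add is a corrected envy function that is concave along rounding steps, and the resulting comparison with identical valuations.

## 2 Model

We follow [7]. An instance $\langle N,H,V\rangle$ has $n\ge2$ agents, $m\ge n$ houses, and values $v_i(h)\ge0$. It is *normalized* if all values lie in $[0,1]$, and *identical* if all agents have the same valuation. An allocation $A$ gives distinct houses to some of the agents, and an unassigned agent has value zero. It is *complete* if every agent is assigned. We write $t^+=\max\{t,0\}$.

**Degrees of envy.** The total envy of agent $i$ is
$$\mathsf{envy}_i(A)=\sum_{j\in N}\big(v_i(A(j))-v_i(A(i))\big)^+ .$$
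The three measures are the number of agents with $\mathsf{envy}_i(A)>0$ (*#envy*), the sum $\sum_i\mathsf{envy}_i(A)$ (*total envy*), and $\max_i\mathsf{envy}_i(A)$, whose minimum is the *minimax total envy*.

Let $U_i(z)=\{h:v_i(h)>z\}$. For a complete allocation,
$$\mathsf{envy}_i(A)=\int_0^\infty \mathbf 1[A(i)\notin U_i(z)]\;|A(N)\cap U_i(z)|\,dz. \tag{1}$$

**Social welfare.** A *max USW* allocation maximizes the sum of the agents' values. A *max ESW* allocation maximizes the number of agents with positive value and, subject to this, the smallest of those values.

Let $v_i^{(r)}$ be the $r$-th largest value of agent $i$, counted with multiplicity, and put
$$\Delta_r=\sum_{i\in N}\big(v_i^{(1)}-v_i^{(r)}\big).$$
An allocation has *rank at most $r$* if $v_i(A(i))\ge v_i^{(r)}$ for all $i$. Its utilitarian welfare is then within $\Delta_r$ of the maximum.

**Unavoidable envy.** Let $T(n,m)$ be the supremum, over normalized instances, of the least total envy of a complete allocation. Define $M(n,m)$ in the same way for $\max_i\mathsf{envy}_i$. Restricting to identical instances defines $T^{\rm id}(n,m)$ and $M^{\rm id}(n,m)$.

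## 3 Complete Allocations

We begin with the identical case, which is our benchmark. For real $t$ let $K(t)=(t(n-t))^+$. Then $\sum_{k\in\mathbb Z}K(k)=(n^3-n)/6$.

**Lemma 1.** *Suppose all agents have the valuation $u$, with $u(h_1)\ge\dots\ge u(h_m)$ and gaps $g_k=u(h_k)-u(h_{k+1})$. The least total envy of a complete allocation is*
$$\min_{s\in\{0,\dots,m-n\}}\ \sum_{k=1}^{m-1}g_kK(k-s).$$
*Moreover,*
$$\frac{n^3-n}{6(m-1)}\le T^{\rm id}(n,m)\le\frac{n^3-n}{6(m-n+1)},\qquad M^{\rm id}(n,m)\ge\frac{n(n-1)}{2(m-1)}.$$

*Proof.* Allocating the houses with indices $k_1<\dots<k_n$ creates total envy $\sum_a(n+1-2a)\,u(h_{k_a})$. Let $c=\lceil n/2\rceil$ and replace each $k_a$ by $k_c+a-c$. This weakly lowers the values with positive coefficients and weakly raises those with negative coefficients. Hence some window $\{h_{s+1},\dots,h_{s+n}\}$ is optimal. In this window the gap $g_k$ separates exactly $K(k-s)$ pairs, which proves the formula.

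Averaging over $s$ and using $\sum_k g_k\le1$ gives the upper bound. Taking every $g_k=1/(m-1)$ gives the lower bound on $T^{\rm id}$. In that instance the holder of the worst allocated house has envy at least $(1+\dots+(n-1))/(m-1)$. ∎

### 3.1 Minimum #Envy

Spare houses reduce the worst-case #envy only when valuations have ties.

**Proposition 1.** *If each agent's valuation takes at most $d+1$ values, where $d\ge1$, then some complete allocation has at most $\big(n-\lceil (m-n+1)/d\rceil\big)^+$ envious agents. An identical instance attains this bound.*

*Proof.* Let $s=\min\{n,\lceil(m-n+1)/d\rceil\}$, so that $d(s-1)\le m-n$. Start with $R=H$, and join each agent to its most valued houses in $R$. If this graph has a matching of size $s$, complete it inside $R$. At most $n-s$ agents are then envious.

Otherwise, the deficiency form of Hall's theorem gives a nonempty set $N'$ whose neighborhood $H'$ satisfies
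$$|H'|\le |N'|-(n-s+1)\le |N'|(s-1)/n.$$
Delete $H'$ from $R$ and repeat. While $|R|\ge n$, a deletion leaves $R$ nonempty and strictly lowers the best remaining value of every agent in $N'$. Each agent therefore belongs to $N'$ at most $d$ times. In total at most $d(s-1)\le m-n$ houses are deleted, so $|R|\ge n$ throughout and the process ends with the required allocation.

For tightness, give $n-1$ houses the common value zero. Split the others into at most $d$ groups of size at most $\lceil(m-n+1)/d\rceil$, with distinct positive values. A complete allocation uses a positive house, and only agents in the best group used are free of envy. ∎

Taking $d=m-1$ gives the entry $n-1$ of Table 1. Rounding normalized values into $\lfloor (m-1)/(n-1)\rfloor$ classes and applying Proposition 1 gives the crude bounds $T=O(n^3/m)$ and $M=O(n^2/m)$. Rounding discards the differences inside a class, so it cannot match the constants of Lemma 1. The next two subsections do.

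### 3.2 Minimum Total Envy

A *fractional allocation* is a nonnegative matrix $x=(x_{ih})$ whose rows sum to one and whose columns sum to at most one. For $U\subseteq H$ write $x_i(U)=\sum_{h\in U}x_{ih}$ and $x(U)=\sum_i x_i(U)$.

The natural extension of the integrand in (1) is $(1-x_i(U))\,x(U)$, but this can grow in expectation under rounding. We add a term that vanishes on integral allocations:
$$E_i(x)=\int_0^\infty\Big(1-x_i(U_i(z))\Big)\Big(x(U_i(z))+x_i(U_i(z))\Big)\,dz .$$

**Lemma 2.** *Given a fractional allocation $x$, there is a random complete allocation $A$, whose distribution depends only on $x$, such that $\Pr[A(i)=h]=x_{ih}$ and $\mathbb E\,\mathsf{envy}_i(A)\le E_i(x)$ for all $i$ and $h$. A complete allocation in the support of $x$ with total envy at most $\sum_iE_i(x)$ can be computed in polynomial time.*

*Proof.* If $x$ is integral, then $E_i(x)$ equals the envy of $i$ by (1). Otherwise, consider the bipartite graph of entries in $(0,1)$. No agent has degree one in this graph. It therefore contains a simple cycle, or a path whose two ends are houses of degree one.

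Let $y$ be alternately $+1$ and $-1$ along this cycle or path, and zero elsewhere. Let $[-t_1,t_2]$ be the largest interval on which all entries of $x+ty$ lie in $[0,1]$. These matrices are fractional allocations. Indeed, row sums do not change, and column sums change only at the ends of the path, where the column has a single positive entry.

Fix $i$ and $U$, and put $\alpha=y_i(U)$ and $\beta=y(U)$. Row $i$ of $y$ is zero or has exactly two nonzero entries, of opposite signs. The same holds for the vector of column sums of $y$. Thus $\alpha,\beta\in\{-1,0,1\}$. The coefficient of $t^2$ in
$$\big(1-x_i(U)-t\alpha\big)\big(x(U)+x_i(U)+t(\alpha+\beta)\big)$$
is $-\alpha(\alpha+\beta)$, which is at most zero. Hence every $E_i(x+ty)$ is concave in $t$.

Move to $t=t_2$ with probability $t_1/(t_1+t_2)$, and to $t=-t_1$ otherwise. This preserves the mean of $x$, increases no $E_i$ in expectation, and makes another entry integral. At most $nm$ such steps prove the first claim. For the second, always choose the endpoint with the smaller value of $\sum_iE_i$. ∎

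**Algorithm description.** Every agent breaks its ties once and then eats its best unfinished house at speed $1/n$. One unit of housing disappears per unit of time. In any interval of length $n$ each agent eats one unit, so the interval defines a fractional allocation. We slide this interval and round.

> **Algorithm 1:** A complete allocation with small total envy
>
> **Input:** An instance and an integer $r$ with $n\le r\le m$.
>
> 1. Run the eating process until time $r$.
> 2. For $s=0,\dots,r-n$, let $x^s_{ih}$ be the amount of $h$ eaten by $i$ during $[s,s+n]$.
> 3. Round each $x^s$ to an allocation $A_s$ by the deterministic part of Lemma 2.
> 4. Return the $A_s$ with least total envy.

**Theorem 1.** *Given an instance and $n\le r\le m$, Algorithm 1 computes in polynomial time a complete allocation of rank at most $r$ whose total envy is at most*
$$\frac{n+1}{n-1}\cdot\frac{\Delta_r}{n}\cdot T^{\rm id}(n,r)\ \le\ \frac{(n+1)^2\,\Delta_r}{6(r-n+1)} .$$
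*In particular, for all $m\ge n\ge2$,*
$$T^{\rm id}(n,m)\le T(n,m)\le\frac{n+1}{n-1}\,T^{\rm id}(n,m),$$
*and $T(n,m)=(1+o(1))\,n^3/(6m)$ as $n\to\infty$ and $m/n\to\infty$.*

*Proof.* The eating process has at most $m$ phases, and their lengths are rationals of polynomial size. So the algorithm runs in polynomial time. Agent $i$ values at least $r$ houses at $v_i^{(r)}$ or more, and these cannot all be finished before time $r$. Hence every $A_s$ has rank at most $r$.

Only thresholds $z\in[v_i^{(r)},v_i^{(1)})$ contribute to $E_i(x^s)$. For smaller $z$ we have $x^s_i(U_i(z))=1$, and for larger $z$ the set $U_i(z)$ is empty.

Fix such a $z$ and let $U=U_i(z)$. Let $\tau_i(z)$ be the time at which $U$ is finished if eating continues to the end. Agent $i$ eats from $U$ exactly until that time. Put $t=\tau_i(z)-s$.

- If $t\le0$, then $x^s(U)=0$.
- If $t\ge n$, then $x_i^s(U)=1$.
- If $0<t<n$, then $x_i^s(U)=t/n$ and $x^s(U)\le t$.

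In every case the integrand of $E_i(x^s)$ is at most $\frac{n+1}{n^2}K(t)$.

Next we compare $K$ with its linear interpolation between integers. Let $\varphi(t)=(1-|t|)^+$. We claim that
$$K(t)\le\frac n{n-1}\sum_{k\in\mathbb Z}\varphi(t-k)K(k). \tag{2}$$
This is clear outside $(0,n)$. Otherwise write $t=k+\lambda$ with $0\le k\le n-1$ and $0\le\lambda<1$. Then $K(t)$ exceeds the interpolation by $\lambda(1-\lambda)$. One of $K(k)$ and $K(k+1)$ is at least $n-1$, so the interpolation is at least $(n-1)\lambda(1-\lambda)$. This proves (2).

For $1\le k\le r-1$ define
$$g_{ik}=\int_{v_i^{(r)}}^{v_i^{(1)}}\varphi(\tau_i(z)-k)\,dz .$$
The integer translates of $\varphi$ sum to one, so $\sum_kg_{ik}\le v_i^{(1)}-v_i^{(r)}$. For $0\le s\le r-n$, the value $K(k-s)$ vanishes at all integers $k$ outside $\{1,\dots,r-1\}$. Therefore (2) gives
$$E_i(x^s)\le\frac{n+1}{n(n-1)}\sum_{k=1}^{r-1}g_{ik}K(k-s). \tag{3}$$

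Put $g_k=\frac1n\sum_ig_{ik}$. By Lemma 2 and (3), the total envy of $A_s$ is at most
$$\frac{n+1}{n-1}\sum_{k=1}^{r-1}g_kK(k-s).$$
The numbers $g_k$ do not depend on $s$. They are the gaps of an identical instance with $r$ houses and values in $[0,\Delta_r/n]$. By Lemma 1, the minimum of the last sum over $s$ is the optimal total envy of that instance, which is at most $(\Delta_r/n)\,T^{\rm id}(n,r)$.

The explicit bound follows from Lemma 1. For the remaining claims take $r=m$, note that $\Delta_m\le n$ in a normalized instance, and use Lemma 1 again. ∎

**Corollary 1.** *For $n\le r\le m$, there is a lottery over complete allocations of rank at most $r$ that depends only on the rankings, is envy-free in expectation, and satisfies*
$$\mathbb E\,\mathsf{envy}_i(A)\le\frac{(n+1)^2}{6(r-n+1)}\big(v_i^{(1)}-v_i^{(r)}\big)\qquad\text{for every } i\in N.$$

*Proof.* Choose $s$ uniformly from $\{0,\dots,r-n\}$ and round $x^s$ randomly by Lemma 2. Averaging (3) gives the bound. At each moment an agent weakly prefers what it eats to what anyone else eats. Rounding preserves marginals, so $\mathbb E\,v_i(A(i))\ge\mathbb E\,v_i(A(j))$ for all $i$ and $j$. ∎

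### 3.3 Minimax Total Envy

Corollary 1 bounds each agent's envy on average. We now need one allocation that is good for all agents at once, which requires a different argument.

Fix $r$ and set
$$\eta=\frac1{\sqrt n},\qquad b=\frac{(1+\eta)(n-1)\Delta_r}{2(r-n+1)},\qquad \varepsilon=\eta b,\qquad B=b+\varepsilon .$$
For the current set $R$ of remaining houses, let
$$a_i(\theta)=\sum_{h\in R}(v_i(h)-\theta)^+ .$$
Agent $i$ *accepts* $h\in R$ if $a_i(v_i(h))\le B$. If all agents receive accepted houses of $R$, then everyone has envy at most $B$. Deleting a house only decreases $a_i$, so a house stays accepted until it is deleted.

**Algorithm description.** We maintain a matching of agents to accepted houses. When it cannot be completed, we find a Hall violator and delete a single house from it. Each agent of the violator distributes a budget $b$ over its best houses, and the house receiving the most is deleted.

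> **Algorithm 2:** A complete allocation with small maximum envy
>
> **Input:** An instance and an integer $r$ with $n\le r\le m$. Start with $R=H$ and an empty matching $\mu$.
>
> 1. Extend $\mu$ along augmenting paths to a maximum matching of the acceptance graph.
> 2. If $\mu$ covers $N$, repeatedly move an agent to an unmatched house of $R$ that it strictly prefers, as long as this is possible. Then return $\mu$.
> 3. Let $N'$ and $H'$ be the agents and houses reachable by alternating paths from one unmatched agent.
> 4. For $i\in N'$, let $\bar\theta_i$ solve $a_i(\bar\theta_i)=b$. For $h\in H'$, let $X(h)=\sum_{i\in N'}(v_i(h)-\bar\theta_i)^+$.
> 5. Delete from $R$ and $\mu$ a house $h^*\in H'$ that maximizes $X$. Go to line 1.

**Theorem 2.** *Given an instance and $n\le r\le m$, Algorithm 2 computes in polynomial time a complete allocation of rank at most $r$ in which every agent has total envy at most*
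$$B=\Big(1+\frac1{\sqrt n}\Big)^2\frac{(n-1)\,\Delta_r}{2(r-n+1)} .$$
*In particular, for all $m\ge n\ge2$,*
$$\frac{\binom n2}{m-1}\le M^{\rm id}(n,m)\le M(n,m)\le\Big(1+\frac1{\sqrt n}\Big)^2\frac{\binom n2}{m-n+1},$$
*and $M(n,m)=(1+o(1))\,n^2/(2m)$ as $n\to\infty$ and $m/n\to\infty$.*

If $\Delta_r=0$, every agent has at least $n$ most valued houses, and the first round succeeds. We assume from now on that $\Delta_r>0$, so $b>0$ and each $\bar\theta_i$ is unique.

For the analysis, give each agent a *level* $\theta_i$, initially $v_i^{(1)}$. For $h\in R$ define
$$w_i(h)=(v_i(h)-\theta_i)^+,\qquad W(h)=\sum_{i\in N}w_i(h).$$
List the weights $W(h)$ as $W_{(1)}\ge W_{(2)}\ge\cdots$, and write $C=\binom n2$. The potential is
$$\Psi=(1+\eta)\,C\sum_{i\in N}\theta_i\;+\;\sum_{q\ge1}q\,W_{(q)}\;+\;\frac{n-1}{4\varepsilon}\sum_{i\in N}\sum_{h\in R}w_i(h)^2 .$$

We use two facts about the middle term. First, it is the minimum of $\sum_h \mathrm{pos}(h)W(h)$ over all assignments of distinct positive integer positions to houses. Second, it equals the sum of $\min\{W(h),W(h')\}$ over unordered pairs of houses, with $h=h'$ allowed.

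We maintain the following invariants, which hold initially.

- **(I1)** $a_i(\theta_i)\le b$ for all $i$.
- **(I2)** Every house with $W(h)>0$ is matched in $\mu$.
- **(I3)** $\theta_i\ge v_i^{(r)}$ for all $i$.

A violator with all $n$ agents supplies the required decrease of $\Psi$ through the deletion alone. A smaller violator does not. The next lemma recovers the shortfall by lowering levels after the deletion.

**Lemma 3.** *Consider a round that deletes a house, and suppose at most $r-n$ houses were deleted before it. The levels can be updated so that (I1)–(I3) are preserved, $\Psi$ decreases by at least $nb$, and $\theta_i>v_i^{(r)}$ for all $i\in N'$.*

*Proof.* Augmentation keeps matched houses matched, so line 1 preserves (I2). Since $\mu$ is maximum, all houses of $H'$ are matched, and $H'$ contains every house accepted by an agent of $N'$. Writing $\ell=|H'|$, we have $|N'|=\ell+1$. Each agent accepts its best remaining house, so $1\le\ell\le n-1$.

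For $i\in N'$ let $o_i=\max\{v_i(h):h\in R\setminus H'\}$. This is defined because $|R|\ge n$. The deleted houses and $H'$ together number at most $r-1$, so $o_i\ge v_i^{(r)}$.

Agent $i$ accepts nothing outside $H'$, so $a_i(o_i)>b+\varepsilon$. On $[o_i,\infty)$ only houses of $H'$ contribute to $a_i$, so its slope there is at least $-\ell$. Hence
$$\bar\theta_i>o_i+\varepsilon/\ell . \tag{4}$$

At most $n-1$ houses are matched. Pad them with dummy houses of weight zero to obtain exactly $n-1$ houses. A *sorted numbering* assigns them the positions $1,\dots,n-1$ in nonincreasing order of $W$.

*Claim.* Suppose the remaining houses of $H'$ occupy positions with sum at most $C-\sigma$ in a sorted numbering. Lower the level of each $i\in N'$ by $\delta_i\ge0$, so that it stays above $o_i$ and (I1) still holds. Then $\Psi$ decreases by at least $\sigma\sum_i\delta_i$.

To see this, note that the first term of $\Psi$ falls by $(1+\eta)C\sum_i\delta_i$. Only houses of $H'$ gain weight. Keeping the old positions shows that the middle term rises by at most $(C-\sigma)\sum_i\delta_i$. The derivative of $\sum_hw_i(h)^2$ with respect to $\theta_i$ is $-2a_i(\theta_i)$, which is at least $-2b$. So the last term rises by at most
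$$\frac{n-1}{4\varepsilon}\cdot2b\sum_i\delta_i=\eta C\sum_i\delta_i .$$
The claim follows.

We now update the state in three steps.

*Step 1: lower the levels to $\bar\theta_i$.* For $i\in N'$, (I1) gives $\theta_i\ge\bar\theta_i$. Set $\theta_i=\bar\theta_i$. By (4) and the claim with $\sigma=0$, the potential does not increase. Now
$$\sum_{h\in H'}X(h)=(\ell+1)b,\qquad W(h)\ge X(h)\ \text{ for }h\in H'.$$

Fix a sorted numbering for the new weights. Let $F$ be the set of the $n-1-\ell$ positions not occupied by $H'$. For $q\in F$, let $Y_q$ be the largest $X(h)$ among houses of $H'$ positioned after $q$, or zero if there is none. At most $\min\{q,\ell\}$ houses of $H'$ come before $q$. Therefore
$$(\ell+1)b\le\min\{q,\ell\}\,X(h^*)+\ell\,Y_q\qquad(q\in F). \tag{5}$$

*Step 2: delete $h^*$.* Write $\omega_i=w_i(h^*)$, so that $\sum_{i\in N'}\omega_i=X(h^*)$. The middle term of $\Psi$ falls by
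$$\sum_{h\in R}\min\{W(h),W(h^*)\},$$
where the sum is taken before the deletion.

A house $h\in H'$ contributes at least $X(h)$ to this sum, because $W(h^*)\ge X(h^*)\ge X(h)$. The house at a position $q\in F$ contributes at least $Y_q$, because the numbering is sorted and $W(h^*)\ge Y_q$. If that position holds a dummy, then $Y_q=0$.

The last term of $\Psi$ also falls. Since $\omega^2\ge4\varepsilon(\omega-\varepsilon)^+$, the total decrease in this step is at least
$$(\ell+1)b+\sum_{q\in F}Y_q+(n-1)\sum_{i\in N'}(\omega_i-\varepsilon)^+ . \tag{6}$$

*Step 3: lower the levels again.* Lower the level of each $i\in N'$ by $\delta_i=\min\{\omega_i,\varepsilon\}/\ell$. By (4), the level stays above $o_i\geq v_i^{(r)}$. Thus (I2), (I3) and the strict inequality in the lemma hold. Invariant (I1) holds because the new value of $a_i(\theta_i)$ is at most $b-\omega_i+\ell\delta_i\le b$.

Removing $h^*$ from the numbering and appending a dummy gives a sorted numbering in which no position has increased. So the claim applies with $\sigma=\sum_{q\in F}q$. Put
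$$\gamma=\frac1\ell\sum_{q\in F}\min\{q,\ell\}\le n-1 .$$
The decrease in this step is at least
$$\gamma\sum_{i\in N'}\min\{\omega_i,\varepsilon\}. \tag{7}$$

Add (6) and (7), and use $(\omega-\varepsilon)^++\min\{\omega,\varepsilon\}=\omega$. Over the whole round, $\Psi$ decreases by at least
$$(\ell+1)b+\sum_{q\in F}\Big(Y_q+\frac{\min\{q,\ell\}}{\ell}X(h^*)\Big).$$
By (5), this is at least
$$(\ell+1)b\Big(1+\frac{n-1-\ell}{\ell}\Big)=\frac{\ell+1}{\ell}(n-1)\,b\ \ge\ nb,$$
where the last inequality uses $\ell\le n-1$. ∎

*Proof of Theorem 2.* Initially $\Psi=(1+\eta)C\sum_iv_i^{(1)}$. Suppose the algorithm deletes $r-n+1$ houses. By Lemma 3, these rounds decrease $\Psi$ by at least
$$(r-n+1)\,nb=(1+\eta)\,C\,\Delta_r .$$
On the other hand, (I3) and the strict inequality in Lemma 3 show that afterwards $\Psi>(1+\eta)C\sum_iv_i^{(r)}$. This is a contradiction. Hence the algorithm returns an allocation after at most $r-n$ deletions.

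The moves in line 2 preserve acceptance, so every agent has envy at most $B$. After these moves, any house that an agent strictly prefers to its own is deleted or held by another agent. There are at most $(r-n)+(n-1)$ such houses, so the allocation has rank at most $r$.

Line 2 makes at most $nm$ moves. Each $\bar\theta_i$ solves a piecewise linear equation determined by $R$, and all arithmetic can be done exactly in $\mathbb Q(\sqrt n)$. The running time is therefore polynomial. The bounds on $M(n,m)$ follow by taking $r=m$ and applying Lemma 1. ∎

**Remark 1.** The dependence on $r$ in both theorems is asymptotically optimal. Take identical valuations whose top $r$ values are evenly spaced, with all other values smaller. An allocation of rank at most $r$ uses only those $r$ houses. By the proof of Lemma 1, its total envy is at least $(n^2-1)\Delta_r/(6(r-1))$, and some agent has envy at least $(n-1)\Delta_r/(2(r-1))$. These match the upper bounds as $n\to\infty$ and $r/n\to\infty$.

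## 4 Utilitarian Welfare

The preceding guarantees rely on leaving good houses empty. When welfare must be maximized, the worst case no longer depends on the number of houses.

**Proposition 2.** *Given a normalized instance, every complete max USW allocation has at most $n-1$ envious agents, total envy at most $\lfloor n^2/4\rfloor$, and envy at most $n-1$ for each agent. For every $m\ge n$, each bound is forced on all max USW allocations by some identical binary instance.*

*Proof.* Let $A$ be a complete max USW allocation. One exists because values are nonnegative. Duality for the assignment problem [16] gives prices $p_j$ of the allocated houses $A(j)$ such that
$$v_i(A(j))-v_i(A(i))\le p_j-p_i\qquad\text{for all }i,j\in N.$$
The left side is at least $-1$, so all prices lie in an interval of length one. An agent with the highest price envies nobody. If $k(z)$ prices exceed $z$, then the total envy is at most
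$$\sum_{i<j}|p_i-p_j|=\int_{\mathbb R} k(z)\,(n-k(z))\,dz\le\lfloor n^2/4\rfloor .$$
The bound for a single agent is immediate.

For tightness, let all agents value the same $k<n$ houses at one and the others at zero. Every max USW allocation assigns these $k$ houses, leaving $n-k$ agents with envy $k$ each. Take $k=1$, $k=\lfloor n/2\rfloor$ and $k=n-1$, respectively. ∎

## 5 Egalitarian Welfare

With identical normalized valuations, every complete allocation maximizes welfare among reassignments of its own houses. The argument of Proposition 2 then bounds its total envy by $\lfloor n^2/4\rfloor$. Under the egalitarian objective, disagreement can force almost twice as much.

**Proposition 3.** *Given a normalized instance, some max ESW allocation has at most $n-1$ envious agents, total envy at most $\binom n2$, and envy at most $n-1$ for each agent. For every $m\ge n$, none of these bounds can be lowered.*

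*Proof.* Completing an allocation harms nobody, and neither does rotating houses along an envy cycle, as in Lipton et al. [13]. Both operations preserve max ESW, since the number of agents with positive value is already maximum. Each rotation raises utilitarian welfare, so we reach a max ESW allocation whose envy graph is acyclic. This graph has a sink and at most $\binom n2$ edges, which gives the upper bounds.

The instances of Proposition 2 with $k=1$ and $k=n-1$ show that the first and third bounds are tight. For the second, fix $0<\delta<1$ and set
$$v_i(h_j)=\begin{cases}1&j<i,\\ \delta&j=i,\\0&j>i.\end{cases}$$
By induction on $i$, the only allocation giving all agents positive value assigns $h_i$ to agent $i$. Its total envy is $(1-\delta)\binom n2$. Let $\delta\to0$. ∎

## 6 Concluding Remarks

For complete allocations, identical valuations determine the worst-case total envy up to a factor $(n+1)/(n-1)$. They also determine the leading term of the worst-case minimax total envy when $n$ and $m/n$ are large. We have not proved the exact identities $T=T^{\rm id}$ and $M=M^{\rm id}$, and we know of no counterexample to either. For minimax total envy, the leading constant remains open when $m/n$ is bounded. It is also open whether a single allocation can attain both constants $1/6$ and $1/2$.
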